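# Regret Limits of Client Corruption in Vertical Federated Learning: A Lai–Robbins Law for Rounds of Varying Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary attacking vertical federated learning (VFL) inference must learn which clients to corrupt. Yao et al. (2024) model this as a bandit whose reward in round $t$ is the success rate on $B_t$ test samples. They state that their E-TS algorithm pulls competitive suboptimal arms $O(\log T)$ times and non-competitive arms $O(1)$ times. We determine how far these bounds can be improved when successes are independent, $B_t$ is seen before the arm is chosen, and rounds count equally, as in their objective.

Suppose the best arm is unique and has mean below one, and let $\kappa$ be the KL divergence from a suboptimal arm to it. Count the iterations of $t\mapsto t\exp(\kappa\max_{s\le t}B_s)$ needed to reach $T$. Up to an additive constant and an arbitrarily small change in $\kappa$, every consistent policy pulls the arm at least this often. One algorithm attains this count for all nondecreasing batch schedules, and almost surely for i.i.d. ones. Thus no consistent policy achieves $O(1)$, while $O(\log T)$ can be far from optimal: the optimum is $(1+o(1))(\log\log T)^2/(2\kappa)$ for Poisson batches and $\log^*T+O(1)$ for polynomially growing batches. We also determine the minimax regret, up to universal constants, for every known nondecreasing schedule. Finally, we show that E-TS with a fixed warm-up can have linear regret.

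## 1 Introduction

In vertical federated learning, $M$ clients hold different features of the same samples. Each client sends an embedding to a server, which makes the prediction. An adversary controlling $C$ of the channels can perturb their embeddings, and its success rate depends on which channels it holds.

Yao et al. (2024) treat the $N=\binom MC$ corruption patterns as the arms of a bandit. Their algorithm, Thompson sampling with empirical maximum reward (E-TS), drops arms whose largest rewards are too small. Their stated regret bound is $D\,O(\log T)+(N-D)\,O(1)$, where $D$ is the number of competitive arms.

Their formulation has a feature that the classical bandit lacks. The reward in round $t$ is an average over $B_t$ test samples, but the objective gives every round the same weight. A round with a large batch therefore yields more information at the same cost. The bound of Lai and Robbins (1985) says how many *samples* a bad arm needs. When $B_t$ varies, it does not say in how few *rounds* they can be collected.

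In this paper, we answer that question. After $s$ samples, an arm at divergence $\kappa$ from the best can be ignored until about round $e^{\kappa s}$. It must be tested again before then, so the new test can use only a batch that arrives before that deadline. Iterating gives a count that we call the *retest number*. We prove that it lower-bounds the pulls of every consistent policy under every schedule. We also give an algorithm that attains it for nondecreasing and almost all i.i.d. schedules, without knowing the horizon or future batch sizes. Both statements allow an additive constant and a small change in $\kappa$, and assume a unique best mean below one (Theorem 1).

The retest number depends on the running maximum of the batch sizes, and not on whether an arm is competitive. It always tends to infinity, so the two guarantees stated for E-TS cannot both hold for any horizon-free policy. E-TS itself, with a fixed warm-up, can have linear regret (Proposition 1).

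The retest number also governs the finite-time problem. For every known nondecreasing schedule and $2\le N\le T$, we determine the minimax regret up to universal constants (Theorem 2). For $B_t=\lceil t^\alpha\rceil$ with $\alpha>0$, it is
$$\Theta_\alpha\Big(\sqrt{NT^{1-\alpha}}+N(1+\log^*T-\log^*N)\Big).$$
The variance-dependent bounds reviewed in Section 8 leave factors of $\log T$ unresolved. For $\alpha\ge1$, all growth of the regret with $T$ is hidden in those factors.

## 2 Preliminaries

**Multi-armed bandit.** There are $N\ge2$ arms with means $\mu\in[0,1]^N$. In the analysis, arm 1 is a best arm and $\Delta_k=\mu_1-\mu_k$. Let $k(t)$ be the arm pulled in round $t$, and let $n_k(T)$ count the pulls of arm $k$ in $T$ rounds. The expected regret is
$$R_\mu(T)=\sum_k\Delta_k\,\mathbb E_\mu[n_k(T)].$$
We write $\mathrm{kl}(p,q)$ for the Bernoulli KL divergence and put $\kappa_k=\mathrm{kl}(\mu_k,\mu_1)$. Logarithms are natural. The iterated logarithm $\log^*T$ is the number of logarithms needed to bring $T$ to at most 1.

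**Competitive arms and E-TS.** Yao et al. call an arm *competitive* if its expected running maximum reward, averaged over the $T$ rounds, is at least $\mu_1$. In particular, a suboptimal arm of mean zero is never competitive.

E-TS first runs Gaussian Thompson sampling on all arms for $t_0$ rounds. In each later round $t$, the *leader* is the arm with the largest average reward among those pulled at least $(t-1)/N$ times. Let $\hat\varphi_k$ be the running maximum reward of arm $k$, averaged over its pulls. Thompson sampling is restricted to arms whose $\hat\varphi_k$ is at least the leader's average reward.

## 3 Threat Model

**Goal of the adversary.** The adversary maximizes the sum of its per-round attack success rates. This is the objective in Problems (2) and (4) of Yao et al., up to a normalization that does not depend on the policy. Equal weighting of rounds is essential to our sublogarithmic rates.

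**Capability of the adversary.** In round $t$, the adversary sees the batch size $B_t\ge1$ and chooses one pattern $k(t)$. It runs a fixed attack on each sample and observes which attacks succeed. We assume that the outcomes are independent Bernoulli variables of mean $\mu_{k(t)}$. This holds for i.i.d. test samples attacked with independent randomness. As in the bandit reduction of Yao et al., pattern selection uses no other feedback and no known relation between the means.

## 4 Problem Definition

A *schedule* is a sequence of positive integers $B_1,B_2,\dots$. If it is random, we assume it is independent of the outcomes and condition on it. For real $u\ge1$, let $\bar B(u)=\max_{t\le u}B_t$. Let $s_k(t)$ be the number of samples taken from arm $k$ before round $t$, and let $\hat\mu_k(t)$ be their mean.

A horizon-free policy is *consistent* for a schedule if $R_\mu(T)=O(T^\varepsilon)$ for every $\mu$ and every $\varepsilon>0$. We ask how small $\mathbb E[n_k(T)]$ can be for such a policy. We also ask for the minimax regret
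$$R^*=\inf_{\text{policies}}\ \sup_{\mu\in[0,1]^N}R_\mu(T),$$
where policies may know $T$. All our lower bounds allow the policy to know the whole schedule.

**Definition 1 (Retest number).** For $d>0$ and $x\ge0$, let $F_d(x)=x+d\,\bar B(e^x)$. For $H\ge1$, define
$$V_d(H,T)=\min\{n\ge0:\ F_d^{\,n}(\log H)\ge\log T\},\qquad V_d(T)=V_d(1,T),$$
where $F_d^{\,n}$ is the $n$-fold iterate. Equivalently, $V_d(H,T)$ counts the steps of $t\mapsto te^{d\bar B(t)}$ from $H$ to $T$.

## 5 Methodology

### 5.1 Exploring in peak rounds

**Definition 2 (Peak round and regular schedule).** Let $m(t)=te^{-\sqrt{\log t}}$. A round $t\ge3$ is a *peak round* if $B_t\ge\bar B(m(t))$. A schedule is *regular* if, for all large $t$, the interval $[t/4,t)$ contains at least $\log^2t$ peak rounds.

Peak-UCB uses the KL-UCB index of Garivier and Cappé (2011), with a slightly higher exploration level in peak rounds.

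> **Algorithm 1: Peak-UCB**
>
> Pull each arm once. In each round $t>N$:
> 1. Set $f_t=\log t+2(\log t)^{3/4}$ if $t$ is a peak round, and $f_t=\log t+(\log t)^{3/4}$ otherwise.
> 2. Pull an arm maximizing $U_k(t)=\max\{q\in[\hat\mu_k(t),1]:\ s_k(t)\,\mathrm{kl}(\hat\mu_k(t),q)\le f_t\}$.

### 5.2 A two-sided index for the minimax problem

For a nondecreasing schedule, put
$$v=\max\Big\{N,\ \max_{t\le T}\frac t{B_t}\Big\},\qquad G=\sqrt{Nv}.$$

> **Algorithm 2: Two-sided MOSS**
>
> Pull each arm once. For $u=N,2N,4N,\dots$, *epoch $u$* consists of the rounds $u<t\le2u$. In these rounds, pull an arm maximizing
> $$U_k(t)=\hat\mu_k(t)+2w_u(s_k(t)),\qquad w_u(s)=2\sqrt{\frac{2+|\log(sG^2/u^2)|}{s}}.$$
> Samples are kept across epochs.

**Remark 1.** MOSS (Audibert and Bubeck, 2009) and its anytime version (Degenne and Perchet, 2016) truncate the logarithm from below. We take its absolute value, so each arm's confidence band holds at all sample sizes with constant probability. This prevents the regret from accumulating over the $\log T$ epochs, which can all be equally hard when batches grow.

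## 6 Regret Analysis

We first state three lemmas and then the main theorems. Complete proofs are in Appendix A.

**Lemma 1 (Pulling times under any policy).** *Let $\mu_k<\mu_1<q<1$, $\varepsilon\in(0,1)$ and $\mathrm{kl}(\mu_k,q)<(1-\varepsilon)d$. Obtain $\mu'$ from $\mu$ by replacing $\mu_k$ with $q$. There is a constant $K$, depending only on $(\mu_k,\mu_1,q,\varepsilon,d)$, with the following property. For every schedule, policy, $T$ and $H\ge1$, if $R_{\mu'}(t)\le H^{1-\varepsilon}t^\varepsilon$ for all integers $t\in[H,T]$, then*
$$\mathbb E_\mu[n_k(T)]\ge V_d(H,T)-K.$$

**Lemma 2 (Pulling times under Peak-UCB).** *Peak-UCB has regret $O(\log T)$ for every schedule and every $\mu$. If the schedule is regular and $1>\mu_1>\max_{k\ne1}\mu_k$, then $\mathbb E[n_k(T)]\le V_d(T)+O(1)$ for every $k\ne1$ and $0<d<\kappa_k$.*

**Lemma 3 (Regular schedules).** *Every nondecreasing schedule is regular. An i.i.d. schedule with any distribution on the positive integers is almost surely regular.*

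**Theorem 1 (Optimal number of pulls).** *Let $1>\mu_1>\max_{k\ne1}\mu_k$. Fix $k\ne1$ and $0<d<\kappa_k<d'$.*

*(i) For every schedule, every consistent policy satisfies $\mathbb E[n_k(T)]\ge V_{d'}(T)-O(1)$, and this bound tends to infinity.*

*(ii) Peak-UCB is consistent. For every regular schedule, it satisfies $\mathbb E[n_k(T)]\le V_d(T)+O(1)$.*

*The $O(1)$ terms may depend on everything except $T$.*

*Proof sketch.* A change of measure shows that $d's_k(t)$ trails $\log t$ by at most a random amount of bounded mean, simultaneously for all $t$. After this shift, each pull advances $d's_k(t)$ by at most one step of $F_{d'}$. Peak-UCB eventually pulls arm $k$ only in peak rounds, and each such pull advances $ds_k(t)$ by at least one step of $F_d$. ∎

**Remark 2.** Fact 3 below gives $V_d\le jV_{jd}$ for every positive integer $j$. Hence on every regular schedule Peak-UCB is optimal within a factor of two and an additive constant, and all suboptimal arms need the same order of pulls. For the schedules in Section 7, the leading constants match exactly.

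**Theorem 2 (Minimax regret).** *There are universal constants $c_1,c_2>0$ such that, for all $2\le N\le T$ and every nondecreasing schedule,*
$$c_1\big(\sqrt{Nv}+NV_1(N,T)\big)\ \le\ R^*\ \le\ c_2\big(\sqrt{Nv}+NV_1(N,T)\big).$$
*Algorithm 2 attains the upper bound. Its only advance knowledge of the horizon and schedule is $v$.*

*Proof sketch.* The lower bound combines Lemma 1 with the standard testing argument. For the upper bound, the $k$-th best arm can have many samples only if about $k/2$ better arms do too. This limits its regret before round $G/\Delta_k$ to about $\sqrt{v/k}$. Later, after a further cost of $O(G/N)$, every two pulls complete one step of $F_1$. ∎

**Proposition 1 (Linear regret of E-TS).** *Fix a schedule, a warm-up length $t_0\ge2N$, and means with $0<\mu_2<\mu_1<1$. There is $p>0$ such that E-TS has $R_\mu(T)\ge p\Delta_2(T-t_0)$ for all $T\ge t_0$. This remains true if every arm is pulled at least twice during the warm-up.*

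**Remark 3.** Proposition 1 contradicts Theorem 1 of Yao et al. for a fixed warm-up. The event in its proof is very unlikely for large batches, so there is no conflict with their experiments. No other horizon-free algorithm can satisfy both their Lemmas 1 and 2. Such an algorithm would be consistent, and Theorem 1(i) would force unboundedly many pulls of a non-competitive arm of mean zero. For constant batches, this last conclusion already follows from Lai and Robbins (1985).

## 7 Evaluations on Specific Schedules

**Corollary 1.** *Let $1>\mu_1>\max_{k\ne1}\mu_k$, $k\ne1$, and $\lambda,b,\alpha>0$. Each entry below is a lower bound on $\mathbb E[n_k(T)]$ for every consistent policy, and Peak-UCB attains it. For i.i.d. batches, this holds for almost every schedule.*

| Batch sizes | Optimal $\mathbb E[n_k(T)]$ |
|---|---|
| Constant $B$ | $(1+o(1))\dfrac{\log T}{B\kappa_k}$ |
| I.i.d. $1+\mathrm{Poisson}(\lambda)$ | $(1+o(1))\dfrac{(\log\log T)^2}{2\kappa_k}$ |
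| $\lceil b\log(t+1)\rceil$, or i.i.d. with $\Pr(B_t>n)=e^{-n/b}$ | $(1+o(1))\dfrac{\log\log T}{\log(1+b\kappa_k)}$ |
| $\lceil t^\alpha\rceil$, or i.i.d. with $\Pr(B_t\ge n)=n^{-\alpha}$ | $\log^*T+O(1)$ |

The first row is the classical law. The second shows that fluctuations around a fixed mean batch size already change the order of the regret, with a leading constant that does not depend on $\lambda$. In the last row, the means affect only the additive term. These statements are asymptotic, and additive terms may dominate at practical horizons. Theorem 2 holds at every horizon $T\ge N$.

**Corollary 2.** *For $B_t=\lceil t^\alpha\rceil$ with $\alpha>0$, and $2\le N\le T$,*
$$R^*=\Theta_\alpha\Big(\sqrt{NT^{1-\alpha}}+N(1+\log^*T-\log^*N)\Big).$$

**Comparison with total variance.** The worst-case total reward variance is of order $\Lambda=\sum_{t\le T}1/B_t$. With two arms, both $B_t=t$ and $B_t=t^2$ give $R^*=\Theta(\log^*T)$. In the first case $\sqrt\Lambda$ grows like $\sqrt{\log T}$, and in the second it is bounded. So, up to constants, $\sqrt{N\Lambda}+N$ is neither a lower nor an upper bound on $R^*$.

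## 8 Related Work

**Logarithmic and bounded regret.** Lemma 1 builds on the change of measure of Lai and Robbins (1985). The new step is to control all deadlines at once and convert them into a count of rounds. Bounded exploration is possible with extra information, such as the optimal mean and gap (Bubeck et al., 2013), free observations (Degenne et al., 2018), or known relations between arms (Gupta et al., 2021). The last of these works contains the competitive-arm dichotomy that Yao et al. seek without such information. Proposition 1 is an instance of the known failure of greedy-like rules (see Banihashem et al., 2023). Our concentration steps follow Lattimore and Szepesvári (2020, Chapters 9–10).

**Time-varying noise.** Zhou and Gu (2022) and Jia et al. (2024) prove regret bounds that scale with the square root of the total variance, up to logarithmic factors. Zhao et al. (2026) show that simple regret on a fixed action set is governed instead by the sum of inverse variances. For variances $t^{-2}$, they report cumulative regret linear in the dimension up to logarithmic factors. These works allow more general models and noise. We treat independent arms with batch-averaged rewards and resolve the remaining dependence on $T$.

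**Opportunistic and batched bandits.** The idea of raising the exploration level in favorable rounds comes from Wu et al. (2018). In their model the cost of a pull varies and its information is fixed. In ours the cost is fixed, and one indivisible pull may supply more information than all earlier pulls of that arm. This produces the iteration in Definition 1. Batched bandits (Perchet et al., 2016; Jin et al., 2021) are a different problem, in which batches can be split among arms and regret is charged per sample. Iterated logarithms appear in Jin et al. in the number of batches.

## 9 Conclusion

In the bandit formulation of corruption pattern selection, a consistent adversary cannot permanently stop testing a bad pattern when the best success rate is below one. On regular schedules, the retest number determines how rarely it can do so. The same number determines the additive term in the minimax regret for nondecreasing schedules. We leave open the optimal rates for irregular schedules and the minimax regret for nonmonotone ones.

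# Appendix

## A Proofs in Section Regret Analysis

Give each arm an independent infinite sequence of outcomes, revealed in order as the arm is pulled. Let $\hat\mu_{k,s}$ be the mean of the first $s$ outcomes of arm $k$. We use three facts.

**Fact 1 (Ville and Hoeffding).** A nonnegative supermartingale started at 1 ever reaches $z$ with probability at most $1/z$. Consequently, for $Z_s=\pm s(\hat\mu_{k,s}-\mu_k)$ and $n,x,y>0$,
$$\Pr(\exists s\le n: Z_s\ge y)\le e^{-2y^2/n},\qquad \Pr(\exists s\ge n: Z_s\ge sx)\le e^{-2nx^2}.$$

**Fact 2 (Chernoff and Pinsker).** We have $\Pr(\hat\mu_{k,s}\le\mu_k,\ s\,\mathrm{kl}(\hat\mu_{k,s},\mu_k)\ge y)\le e^{-y}$ and $\mathrm{kl}(p,q)\ge2(p-q)^2$. For $p\le q\le r$, we have $\mathrm{kl}(p,r)\ge\mathrm{kl}(p,q)+\mathrm{kl}(q,r)$.

**Fact 3 (Retest number).** The map $F_d$ is increasing and finite, $F_d(x)\ge x+d$, and $F_d^{\,j}\ge F_{jd}$ for positive integers $j$. Hence $V_d(T)\to\infty$, $V_d(T)\le jV_{jd}(T)$, and
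$$V_d(H,T)\le V_d(He^y,T)+y/d+1\qquad(y\ge0).$$

### A.1 Proof of Lemma 1

Define
$$Y=\max\Big\{0,\ \max_{t\le T}\big(\log(t/H)-ds_k(t)\big)\Big\},\qquad x_t=\log H+Y+ds_k(t).$$
Then $x_t\ge\log t$ for all $t\le T$. A pull of arm $k$ in round $t$ gives $x_{t+1}=x_t+dB_t\le F_d(x_t)$, and other rounds leave $x_t$ unchanged. Since $x_1=\log(He^Y)$ and $x_T\ge\log T$, Fact 3 gives
$$n_k(T)\ge V_d(He^Y,T)\ge V_d(H,T)-Y/d-1.$$
It remains to bound $\mathbb E_\mu Y$.

Fix $y$ with $e^y\ge\max\{2,4/d\}$. For each integer $s\ge0$, put $t_s=\lfloor He^{y+ds}\rfloor$. Then
$$t_s\ge\tfrac12He^{y+ds}\ge\max\{H,2s\}.$$
For $t_s<T$, let $E_s$ be the event that arm $k$ supplies at most $s$ samples in the first $t_s$ rounds. If $Y>y$, some $t\le T$ satisfies $t>He^{y+ds_k(t)}$, so $E_s$ occurs with $s=s_k(t)$.

On $E_s$, at least $t_s/2$ of the first $t_s$ pulls go to other arms. Under $\mu'$, each costs at least $q-\mu_1$. Therefore
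$$\Pr\nolimits_{\mu'}(E_s)\le\frac{2R_{\mu'}(t_s)}{(q-\mu_1)t_s}\le\frac4{q-\mu_1}e^{-(1-\varepsilon)(y+ds)}.\tag{1}$$

Let $L_i$ be the log-likelihood ratio of $\mathrm{Ber}(\mu_k)$ to $\mathrm{Ber}(q)$ on the first $i$ samples of arm $k$. Choose $d_0$ with $\mathrm{kl}(\mu_k,q)<d_0<(1-\varepsilon)d$. Under $\mu$, the variable $L_1-d_0$ is bounded and has negative mean. So $\mathbb E_\mu e^{\lambda(L_1-d_0)}\le1$ for some $\lambda>0$. With $z=(1-\varepsilon)y/2$, Ville's inequality gives
$$\Pr\nolimits_\mu(\exists i: L_i>d_0i+z)\le e^{-\lambda z}.$$

The likelihood ratio of the first $t_s$ rounds is $\exp(L_{s_k(t_s+1)})$. Hence
$$\Pr\nolimits_\mu\big(E_s,\ L_{s_k(t_s+1)}\le d_0s+z\big)\le e^{d_0s+z}\Pr\nolimits_{\mu'}(E_s).$$
Summing over $s$ and using (1),
$$\Pr\nolimits_\mu(Y>y)\le e^{-\lambda z}+\frac{4e^{-z}}{q-\mu_1}\sum_{s\ge0}e^{-((1-\varepsilon)d-d_0)s}.$$
The right side decays exponentially in $y$, with constants depending only on the five stated parameters. Integrating bounds $\mathbb E_\mu Y$. ∎

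### A.2 Proof of Lemma 2

Write $\ell=\log t$, so that $f_t\le3\ell$. Here $K$ denotes deterministic constants that may depend on $\mu$ and may change between occurrences.

**Step 1: two random thresholds.** Let $\rho$ be the least positive integer such that $|\hat\mu_{j,s}-\mu_j|\le s^{-2/5}$ for all arms $j$ and all $s\ge\rho$. Fact 1 gives $\Pr(\rho>r)\le2N\sum_{s\ge r}e^{-2s^{1/5}}$, so $\mathbb E\rho^2<\infty$.

Let $\zeta>N$ be the least integer such that $U_1(t)\ge\mu_1-1/\ell$ for all $t\ge\zeta$. We claim that $\mathbb E\zeta<\infty$. This is immediate if $\mu_1\in\{0,1\}$. Otherwise put
$$u=2^i,\qquad \delta=1/\log(2u),\qquad g=\log u+(\log u)^{3/4}.$$
A violation in $[u,2u)$ yields an $s$ with $\hat\mu_{1,s}<\mu_1-\delta$ and $s\,\mathrm{kl}(\hat\mu_{1,s},\mu_1-\delta)>g$. By Fact 2, this implies $s\,\mathrm{kl}(\hat\mu_{1,s},\mu_1)>g+2s\delta^2$. Its probability is at most
$$\sum_{s\ge1}e^{-g-2s\delta^2}\le\frac{\log^2(2u)}{2u}\,e^{-(\log u)^{3/4}}.$$
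Multiplying by $2u$ and summing over $i$ proves the claim.

**Step 2: a logarithmic bound.** Suppose a suboptimal arm $k$ is pulled in round $t\ge\zeta$, with $1/\ell\le\Delta_k/2$. If $s=s_k(t)\ge\rho$, then $U_k(t)\ge U_1(t)$ and Pinsker's inequality give $\Delta_k/2\le s^{-2/5}+\sqrt{f_t/(2s)}$. In all cases, therefore,
$$s_k(t)\le\rho+K\ell.\tag{2}$$
Every pull adds at least one sample. So the total number $W(t)$ of suboptimal pulls up to time $t$ satisfies
$$W(t)\le K(\zeta+\rho+\log t).\tag{3}$$
This proves the first assertion of the lemma.

Now assume the remaining hypotheses. Put $\tau=\max\{K_0\zeta,e^{\rho^2}\}$, where $K_0$ is a sufficiently large constant depending on $\mu$, $d$ and the schedule. By (3), $\mathbb EW(4\tau)<\infty$. For $t\ge\tau$ we have $\rho\le\sqrt\ell$, and (3) gives $s_1(t)\ge t-1-W(t)\ge t/2$. Thus $U_1(t)\le\mu_1+(t/2)^{-2/5}+\sqrt{f_t/t}$. Together with the definition of $\zeta$, this gives
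$$|U_1(t)-\mu_1|\le1/\ell\qquad(t\ge\tau).\tag{4}$$

**Step 3: the sample count tracks the exploration level.** We claim that, for $t\ge\tau$ and $k\ne1$,
$$k(t)=k\ \Longrightarrow\ \kappa_ks_k(t)\le f_t+K\ell^{2/3},\tag{5}$$
$$k(t)=1\ \Longrightarrow\ \kappa_ks_k(t)\ge f_t-K\ell^{2/3}.\tag{6}$$
Choose $K_1\ge\max_{j\ne1}3/\kappa_j$ so that the right side of (2) is at most $K_1\ell$. We may assume $s=s_k(t)\le K_1\ell$. For (5) this follows from (2), and (6) is trivial otherwise.

Let $\mathrm{kl}_+(p,q)=\mathrm{kl}(\min\{p,q\},q)$. For $p\in[0,1]$ and $q$ in a compact subinterval of $(0,1)$, this function is bounded and Hölder continuous with exponent $5/6$. Hence, whenever $|q-\mu_1|\le1/\ell$,
$$|s\,\mathrm{kl}_+(\hat\mu_{k,s},q)-s\kappa_k|\le K\ell^{2/3}.\tag{7}$$
Indeed, the left side is at most $K\rho$ if $s<\rho$, and at most $Ks(s^{-1/3}+\ell^{-5/6})$ otherwise.

If $k(t)=k$, then (4) gives $U_k(t)\ge\mu_1-1/\ell$, so $s\,\mathrm{kl}_+(\hat\mu_{k,s},\mu_1-1/\ell)\le f_t$. If $k(t)=1$, then $U_k(t)\le\mu_1+1/\ell<1$, so $s\,\mathrm{kl}_+(\hat\mu_{k,s},\mu_1+1/\ell)\ge f_t$. Now (7) proves both claims.

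**Step 4: only peak rounds are used.** Let $t\ge4\tau$. By (2), at most $NK_1\ell$ rounds in $[t/4,t)$ pull a suboptimal arm. The interval contains at least $\ell^2>NK_1\ell$ peak rounds, so arm 1 is pulled in one of them. Applying (6) in that round gives
$$\kappa_ks_k(t)\ge\ell+2\ell^{3/4}-K\ell^{2/3}.$$
By (5), arm $k$ can be pulled in round $t$ only if $t$ is a peak round.

Consider such a pull with $t\le T$, and put $x=ds_k(t)$. Since $d<\kappa_k$, (5) gives
$$x\le\ell-\sqrt\ell=\log m(t)<\log T.$$
Hence $B_t\ge\bar B(m(t))\ge\bar B(e^x)$, and the pull raises $x$ to at least $F_d(x)$. There can be at most $V_d(T)$ such pulls. Thus $n_k(T)\le W(4\tau)+V_d(T)$, and we take expectations. ∎

### A.3 Proofs of Lemma 3 and Theorem 1

**Proof of Lemma 3.** In a nondecreasing schedule, every round $t\ge3$ is a peak round.

For an i.i.d. schedule, take a large $u=2^i$ and put $r=\lceil\log^2(4u)\rceil$. Rank the rounds in the disjoint sets $I=[1,m(2u)]$ and $J=[u,2u)$ together by batch size, breaking ties at random. By exchangeability, the top $r$ include a round of $I$ with probability at most
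$$r\,m(2u)/u=2re^{-\sqrt{\log(2u)}}.$$
This is summable in $i$. Almost surely, for all large $i$, the top $r$ rounds therefore lie in $J$. They are peak rounds because $m$ is increasing on $[3,\infty)$. For large $t$, the interval $[t/4,t)$ contains such a block $J$ with $t\le4u$. ∎

**Proof of Theorem 1.** Choose $q\in(\mu_1,1)$ and $\varepsilon>0$ with $\mathrm{kl}(\mu_k,q)<(1-\varepsilon)d'$. Consistency provides one $H$ satisfying the hypothesis of Lemma 1 for all $T$. Lemma 1 and Fact 3 then give (i). Part (ii) is Lemma 2. ∎

### A.4 Proof of Theorem 2

In this subsection, $K$ denotes universal constants.

**Lower bound.** Let a policy have worst-case regret $r$. We prove three inequalities.

*First, $r\ge N/6$.* On the all-zero instance, some arm is missed by the first $\lfloor N/2\rfloor$ pulls with probability at least $1/2$. Giving that arm mean 1 does not change this probability.

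*Second, $r\ge\sqrt{Nv}/32$.* If $v=N$, this follows from the first inequality. Otherwise take $t\le T$ with $v=t/B_t>N$, and put $\Delta=\frac18\sqrt{N/(tB_t)}\le\frac18$. Let $\mathbb E_0$ refer to the instance with all means $1/2$. Let $\mathbb E_k$ refer to the instance with arm $k$ raised to $1/2+\Delta$. The first $t$ batches have size at most $B_t$, and $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$. Pinsker's inequality gives
$$\mathbb E_kn_k(t)\le\mathbb E_0n_k(t)+t\sqrt{2\Delta^2B_t\,\mathbb E_0n_k(t)}.$$
The average over $k$ is at most $t/N+t\sqrt2/8\le3t/4$. So $r\ge\Delta t/4=\sqrt{Nv}/32$.

*Third, $NV_1(N,T)\le Kr$.* Apply Lemma 1 to each suboptimal arm of $\mu=(\frac12,0,\dots,0)$, with
$$q=0.6,\qquad d=1,\qquad \varepsilon=0.05,\qquad H=\max\{N,r\}.$$
The hypotheses hold because $\mathrm{kl}(0,0.6)=\log2.5<0.95$ and $R_{\mu'}(t)\le r\le H$. Averaging over these arms and using Fact 3 with $\log(H/N)\le r/N$,
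$$\frac{4r}N\ge\frac{2R_\mu(T)}{N-1}\ge V_1(H,T)-K\ge V_1(N,T)-\frac rN-1-K.$$
Together with $N\le6r$, this proves the third inequality and the lower bound.

**Upper bound.** Order the arms so that $\mu_1\ge\dots\ge\mu_N$. We have $G\ge N$ and $B_t\ge t/v$ for $t\le T$. The first $N$ rounds cost at most $N$. Call a later pull of a suboptimal arm $k$ *low* if $U_k(t)<\mu_1-\Delta_k/2$, and *high* otherwise.

**Step 1: concentration.** For a fixed epoch $u$, define the independent variables $\xi_j=\sup_{s\ge1}|\hat\mu_{j,s}-\mu_j|/w_u(s)$. We claim that, for $z\ge1$ and $x>0$,
$$\Pr(\xi_j>z)\le e^{-z^2},\qquad \Pr\big(\exists s:\hat\mu_{j,s}+2w_u(s)<\mu_j-x\big)\le\frac{G^2}{u^2x^2}.\tag{8}$$
For $i\in\mathbb Z$, let $h_i=e^{i+1}u^2/G^2$. On the block $h_i/e\le s<h_i$, we have $sw_u(s)\ge2\sqrt{(1+|i|)h_i/e}$. Applying Fact 1 to each block bounds the first probability by
$$2\sum_ie^{-8z^2(1+|i|)/e}\le e^{-z^2}.$$
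It bounds the second by
$$\sum_ie^{-11(1+|i|)}\,e^{-2h_ix^2/e^2}\le\sum_ie^{-11(1+|i|)}\,\frac{e^{1-i}G^2}{2u^2x^2}\le\frac{G^2}{u^2x^2}.$$

**Step 2: low pulls.** Let $\delta_1<\delta_2<\cdots$ list the powers of two $\delta$ for which some gap lies in $[\delta,2\delta)$. Call the corresponding sets of arms classes $1,2,\dots$.

A low pull from class $i$ in round $t$ forces every index below $\mu_1-\delta_i/2$. For arm 1, this implies the second event in (8) with $x=\delta_i/2$ and $u\ge t/2$. Next, fix one arm from each class $j\le i-2$. Its gap is below $2\delta_j\le\delta_i/2$, so its index is below its mean and its $\xi$ exceeds 2. That event has probability at most $1/2$.

These events concern the outcome sequences of different arms and are independent. The expected regret from low pulls is therefore at most
$$\sum_i2\delta_i\,2^{-\max\{i-2,0\}}\sum_{t\ge1}\min\Big\{1,\frac{16G^2}{t^2\delta_i^2}\Big\}\le16G\sum_i2^{-\max\{i-2,0\}}\le48G.$$

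**Step 3: sample counts at high pulls.** Fix a suboptimal arm $k$ and write
$$\Delta=\Delta_k,\qquad a=N\Delta/G\le\Delta,\qquad \theta=u\Delta/G.$$
Let $X=1+\Delta^2\sup\{s:\hat\mu_{k,s}>\mu_k+\Delta/4\}$, with $\sup\emptyset=0$. Fact 1 gives $\mathbb EX\le9$.

At a high pull in epoch $u$, put $x=\Delta^2s_k(t)$. If $x>X$, then $2w_u(s_k(t))\ge\Delta/4$, which implies $x\le256(2+\log x+2|\log\theta|)$. Hence, for a universal $c\ge1$, every high pull satisfies
$$\Delta^2s_k(t)\le c\,(X+|\log\theta|).\tag{9}$$

**Step 4: high pulls in epochs with $\theta\le1$.** Fix such an epoch. Let $g$ count the arms $j\le k$ for which $j=k$ or $\xi_j\le1$. When arm $k$ is pulled, each counted arm $j<k$ satisfies
$$\mu_j+w_u(s_j)\le U_j\le U_k\le\mu_k+(2+\xi_k)w_u(s_k).$$
Differentiation shows that $s^{1/4}w_u(s)$ is nonincreasing. Since $\mu_j\ge\mu_k$, it follows that $s_j\ge s_k/(2+\xi_k)^4$. Monotonicity of the schedule gives $\sum_js_j\le2uB_t$. Thus, at every pull of arm $k$ in this epoch,
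$$B_t\ge\max\Big\{\frac uv,\frac{s_k}A\Big\},\qquad\text{where } A=\frac{2u(2+\xi_k)^4}{g}\ge1.$$

Each such pull multiplies $s_k+Au/v$ by at least $1+1/(2A)\ge e^{1/(3A)}$. By (9), high pulls require $s_k\le S:=c(X+|\log\theta|)/\Delta^2$. Their number in the epoch is therefore at most
$$1+3A\log\Big(1+\frac{Sv}{Au}\Big).\tag{10}$$

By (8), $g-1$ stochastically dominates $\mathrm{Bin}(k-1,\frac12)$, so $\mathbb E[1/g]\le2/k$. Since $g$ is independent of $\xi_k$, we get $\mathbb EA\le Ku/k$. Also $\mathbb ES\le K(1+|\log\theta|)/\Delta^2$. Expression (10) is jointly concave and increasing in $(A,S)$. Put $\eta=u\Delta/\sqrt{kv}=\theta\sqrt{N/k}$. Jensen's inequality bounds the expected regret from these pulls by
$$\Delta+K\sqrt{\frac vk}\;\eta\log\Big(1+\frac{1+|\log\theta|}{\eta^2}\Big)\le\Delta+K\sqrt{\frac vk}\Big(1+\log\frac Nk\Big)\min\{\eta^{1/2},\eta^{-1/2}\}.$$
Here we used $1+|\log\theta|\le(1+\log(N/k))(1+|\log\eta|)$, and $\log(1+Ly)\le L\log(1+y)$ for $L\ge1$.

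The value of $\eta$ doubles from one epoch to the next, so the minima have a bounded sum. There are at most $1+\log_2(1/a)\le2/a$ epochs with $\theta\le1$, so the terms $\Delta$ sum to at most $2G/N$. Finally,
$$\sum_{k\le N}k^{-1/2}\big(1+\log(N/k)\big)\le6\sqrt N.$$
The total over all arms is at most $KG$.

**Step 5: high pulls in epochs with $\theta>1$.** Track the nondecreasing quantity $y=\Delta^2s_k(t)/c-X\ge-X$, and write $y_+=\max\{y,0\}$. At each of these pulls, (9) gives
$$t>(G/\Delta)e^{y_+}\ge Ne^{y_+}.\tag{11}$$
The pull raises $y$ by
$$\Delta^2B_t/c\ \ge\ \Delta^2t/(cv)\ \ge\ ae^{y_+}/c.\tag{12}$$
So at most $1+cX/a$ of these pulls have $y<0$. For each integer $i\ge0$, at most $1+ce^{-i}/a$ have $y\in[i,i+1)$. Put $y^*=2\log(c^2/a^3)$. At most $KX/a$ pulls have $y<y^*$, and their expected regret is at most $K\Delta/a=KG/N$.

Let $y_1,y_2,\dots$ be the values of $y$ just before the remaining pulls. For $y\ge y^*$, the inequality $e^{y/2}\ge y$ gives $ae^y/c\ge cy/a^2\ge cy/\Delta^2$. By (11), (12) and monotonicity of the schedule,
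$$y_{i+1}\ge\frac{\Delta^2}{c}\bar B(Ne^{y_i}),\qquad y_{i+2}\ge y_{i+1}+\frac{c}{\Delta^2}\,y_{i+1}\ge y_i+\bar B(Ne^{y_i}).$$
Hence $\log N+y_{i+2}\ge F_1(\log N+y_i)$. We have $y_1\ge0$, and (11) gives $\log N+y_i<\log T$ for every $i$. There are therefore at most $2V_1(N,T)$ remaining pulls.

Summing over the arms and adding Steps 2 and 4 gives $R_\mu(T)\le KG+2NV_1(N,T)$. ∎

### A.5 Proof of Proposition 1

Consider the following event in the warm-up. Every arm other than arm 2 is pulled exactly twice and returns reward 0. Arm 2 takes all remaining rounds and returns positive rewards. Gaussian Thompson sampling selects every arm with positive probability, all means are below 1, and $\mu_2>0$. So the event has probability $p>0$, independent of $T$. Its probability also remains positive if two pulls per arm are forced or conditioned on.

On this event, arm 2 has at least $t_0/N$ pulls and is the only arm with a positive average reward. It is therefore the leader. Every other arm has $\hat\varphi_k=0$ and is excluded. Arm 2 is retained because $\hat\varphi_2$ is at least its average reward. Pulling arm 2 preserves all these conditions, so E-TS pulls it in every later round. ∎

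## B Proofs in Section Evaluations on Specific Schedules

**Proof of Corollary 1.** By Lemma 3, the listed schedules are regular, almost surely in the random cases.

For the three i.i.d. laws, $-\log\Pr(B_t\ge n)\sim\psi(n)$, where $\psi(n)$ is $n\log n$, $n/b$ and $\alpha\log n$, respectively. For fixed $\varepsilon\in(0,1)$ and large $t$,
$$\Pr\big(\psi(B_t)>(1+\varepsilon)\log t\big)\le t^{-1-\varepsilon/2},\qquad \Pr\big(\psi(\bar B(t))<(1-\varepsilon)\log t\big)\le e^{-t^{\varepsilon/2}}.$$
The Borel–Cantelli lemma gives $\psi(\bar B(t))\sim\log t$ almost surely. Now put $x_n=F_d^{\,n}(0)$.

1. In the first row, $x_n=ndB$, so $V_d(T)\sim\log T/(dB)$.
2. In the second row, $\bar B(e^x)\sim x/\log x$. Hence $(\log x_{n+1})^2-(\log x_n)^2\to2d$, and $V_d(T)\sim(\log\log T)^2/(2d)$.
3. In the third row, $\bar B(e^x)\sim bx$. Hence $\log x_{n+1}-\log x_n\to\log(1+bd)$, and $V_d(T)\sim\log\log T/\log(1+bd)$.
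4. In the fourth row, $\log\bar B(e^x)\sim\gamma x$ for some $\gamma>0$. For large $n$, we have $\gamma x_{n+1}/2\ge e^{\gamma x_n/2}$ and $2\gamma x_{n+1}\le e^{2\gamma x_n}$. Comparison with iterated exponentials gives $V_d(T)=\log^*T+O(1)$ for every $d>0$.

Apply Theorem 1, letting $d$ and $d'$ tend to $\kappa_k$ in the first three cases. ∎

**Proof of Corollary 2.** Here $v=\Theta(\max\{N,T^{1-\alpha}\})$. The point $\log N$ lies between two consecutive iterates of $F_1$ started at 0. By monotonicity, $V_1(N,T)$ differs from $V_1(T)-V_1(N)$ by at most 1. Case 4 above then gives $V_1(N,T)=\log^*T-\log^*N+O_\alpha(1)$. Substituting into Theorem 2 completes the proof. ∎
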